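\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\vct}[1]{\bm{#1}}
\newcommand{\lam}{\bm{\lambda}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\conv}{conv}

\title{Superpolynomial Wolfe Work in Row-Polar LP-Newton:\\
Corral Repair and Cold Starts with Limited Look-Ahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Row-polar LP-Newton (P-LPN) solves a rational linear program with polynomially
many projections, each computed by Wolfe's algorithm. Several of Wolfe's
insertion rules have exponential examples. We ask whether a better rule can
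make the total work polynomial in the binary input length \(\LL\).

We prove two negative answers, in exact arithmetic and for every fixed exponent
\(p\). With corral repair (CR-P-LPN), there are LPs on which one warm
projection, run to completion, needs at least \(\LL^p\) major cycles under
\emph{every} insertion rule. A cold restart with the standard rule computes the
same projection in \(m-1\) cycles, where \(m\) is the number of rows. Cold starts
are nevertheless no general remedy. When started at the generator nearest the
target, every rule that discovers generators only through Wolfe's optimality
test needs \(\LL^p\) cycles on some LPs, with probability arbitrarily close to
one. The rule may be randomized, have unlimited time and memory, and explore all
runs \(m^\theta\) cycles ahead, for any fixed \(\theta<1\).

Both results rely on the recently reported existence of polytopes with
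superpolynomial diameter, but need no bound on their coefficients. The main step
nests one fixed polytope inside each of its own slack variables. This gives hard
nonnegative least-squares problems with short coefficients.
\end{abstract}

\section{Introduction}\label{sec:intro}

LP-Newton replaces a linear program by a sequence of nearest-point problems. In
the row-polar version of \citet{LMS}, the targets lie on the objective ray, and
they are projected onto the hull of the origin and the constraint rows. Those
authors bound the number of projections by \(O(n^2\LL)\) in dimension \(n\).
They also introduce corral repair, which starts a projection from the terminal
active set of its predecessor. They leave open how to bound the work inside the
projections.

That work depends on the \emph{insertion rule}, which selects the violated
generator added in each major cycle of Wolfe's algorithm. Lower bounds for
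individual rules do not settle the matter. Neither does a lower bound in terms
of dimension alone: an example with very long coefficients is compatible with a
polynomial bound in \(\LL\). Cold starts add a third difficulty. A nonnegative
least-squares problem started at zero always has a run of linear length, so a
lower bound must explain why a rule fails to find that run.

Our starting point is an asymmetry in Wolfe's algorithm. Generators enter one at
a time, but many can leave in a single major cycle. We take a polyhedron of large
diameter and replace each slack variable by a much smaller copy of the whole
problem. When a slack falls to zero, the minor cycles slide its copy through the
interior to a distant starting vertex. The slack can grow again only after the
copy has walked across its graph. Path lengths therefore multiply under nesting,
while the coefficients of the polyhedron remain constants.

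We establish three results, all in exact arithmetic.

\begin{enumerate}
\item \emph{From diameter to input length.} A rational simple polytope with
\(K\geq4\) facets and diameter \(\Delta\geq2\) yields, for every \(r\), a
nonnegative least-squares problem with \(K^r\) variables and \(O(4^r)\)-bit
entries. From a specified corral, every run has at least \((\Delta-1)^r\) major
cycles (Theorem~\ref{thm:nest}).
\item \emph{Corral repair under every rule.} For every \(p\), completing the
second projection of CR-P-LPN can take \(\LL^p\) major cycles, whatever the
rule. This happens although the whole preceding corral belongs to the new one,
and although a standard cold restart takes \(m-1\) cycles
(Theorem~\ref{thm:repair}).
\item \emph{Cold starts with limited look-ahead.} Start Wolfe at the nearest
generator. Let a rule see every generator that is violated or tight anywhere
within \(m^\theta\) major cycles of a visited corral, where \(\theta<1\) is
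fixed. No such rule makes the first projection polynomial in \(\LL\)
(Theorem~\ref{thm:cold}). On the same instances, looking \(m\) cycles ahead
suffices to finish in \(m-1\) cycles.
\end{enumerate}

The first result is self-contained. The other two combine it with the diameter
theorem quoted in Section~\ref{sec:related}. Section~\ref{sec:form} connects
least squares with P-LPN, Section~\ref{sec:nest} gives the nested construction,
and Sections~\ref{sec:repair}--\ref{sec:cold} apply it.
Sections~\ref{sec:disc}--\ref{sec:concl} describe the scope of the results.

\section{Related Work}\label{sec:related}

LP-Newton is due to \citet{FHYZ}. Its inner routine is the algorithm of
\citet{Wolfe}, whose conic counterpart is the algorithm of \citet{LH}.
\citet{FKV} bound the latter polynomially in the dimension, the matrix norm, and
a circuit imbalance measure; these parameters can be exponential in \(\LL\).
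\citet{DHR} give an exponential example for the minimum-norm insertion rule.

The closest result is that of \citet{DM}. They use a stiff quadratic penalty to
put simplex runs in bijection with Wolfe runs from a corresponding corral. This
gives exponential or superpolynomial examples for the standard
linear-optimization rule and several other named rules. Our construction also
uses such penalties. For the simplex method, \citet{Black} and \citet{DLMM}
treat certain classes of pivot rules. \citet{BDHM} treat all rules for the
active-set method in convex \emph{maximization}.

We use the disproof of the polynomial Hirsch conjecture by \citet{OpenAI}, in
the form reported by \citet[Section~1]{CW}.

\smallskip
\noindent\textbf{Diameter theorem.}
\emph{For every \(p\), there is a polytope with \(K\geq4\) facets whose graph
has diameter greater than \(K^p\).}

\smallskip
\noindent The maximum diameter for a given dimension and number of facets is
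attained by a simple polytope \citep{Klee,Santos}. A small perturbation makes
that polytope rational.

The diameter theorem and the simulation of \citet{DM} already imply that Wolfe,
started at a prescribed corral, can need a number of cycles superpolynomial in
the number of generators under every rule. We do not claim that consequence.
It becomes a bound in \(\LL\) only with additional control of the coefficients,
and it does not cover cold starts.

Sending a vertex to infinity, as we do below, is a classical device in diameter
problems \citep{KW}. Substituting a copy of an object for each facet recalls the
wreath products of \citet{JL}. Orthogonal subproblems, which we use for cold
starts, also appear in the example of \citet{DHR}.

\section{Least-Squares Formulation and LP Embedding}\label{sec:form}

\noindent\textbf{The outer method.}
Consider \(\max\{\vct\gamma^T\vct x:A\vct x\leq\one\}\) with rational data. Its
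\emph{generators} are the origin and the \(m\) rows of \(A\), and \(\Q\) is
their convex hull. P-LPN starts from a rational \(t_0\) such that
\(t_0\norm{\vct\gamma}^2>\vct\gamma^T\vct a\) for every generator \(\vct a\).
It projects \(t_k\vct\gamma\) onto \(\Q\), obtaining \(\vct z_k\) and the
residual \(\vct d_k:=t_k\vct\gamma-\vct z_k\). It stops if
\(\vct d_k^T\vct z_k=0\), and otherwise sets
\[
 t_{k+1}:=\frac{\vct d_k^T\vct z_k}{\vct d_k^T\vct\gamma}.
\]
The number \(\LL\) is the encoding length of the generators, \(\vct\gamma\), and
\(t_0\). A \emph{cold} call of Wolfe starts at the generator nearest the target.
CR-P-LPN with reuse limit \(B\geq2\) makes its first call cold. It then repairs
the terminal corral, by performing minor cycles for the new target, and starts
its second call there.

\smallskip
\noindent\textbf{Runs.}
Let \(G\) have linearly independent columns \(\vct g_i\), and consider
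\begin{equation}\label{eq:nnls}
 \min\{f(\lam):=\norm{G\lam-\vct y}^2:\lam\geq\vct0\}.
\end{equation}
For an index set \(W\), let \(\lam^W\) minimize \(f\) over all vectors supported
in \(W\), without sign constraints. The set \(W\) is a \emph{corral} if
\(\lam^W\) is positive on \(W\); the empty set is a corral. At a corral, index
\(i\) is \emph{violated} if \(\vct g_i^T(\vct y-G\lam^W)>0\), and \emph{tight}
if this quantity is zero.

A \emph{major cycle} adds a violated index \(i\) to the working set \(W\). While
\(W\) is not a corral, it moves \(\lam\) along the segment toward \(\lam^W\) as
far as nonnegativity permits, and deletes one or more indices of weight zero. It
finally moves to \(\lam^W\). A \emph{run} is a sequence of major cycles that
ends at the optimum. We allow every choice of insertions and every way of
resolving ties among deletions.

Along a run, \(f\) never increases. The first step of a major cycle decreases it
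strictly, so the inserted index is not deleted in its own cycle. Each step
multiplies the partial derivatives on \(W\) by a common factor in \([0,1]\).
Consequently, throughout the cycle,
\begin{equation}\label{eq:stat}
 \partial_i f\leq0,\qquad \partial_l f=0\quad(l\in W\setminus\{i\}).
\end{equation}
Moreover, the direction \(\dot\lam\) of any nonzero step can be positively
scaled so that
\begin{equation}\label{eq:rate}
 (\nabla^2f\,\dot\lam)_i=1,\qquad
 (\nabla^2f\,\dot\lam)_l=0\quad(l\in W\setminus\{i\}).
\end{equation}
Wolfe's algorithm on a hull is the same procedure with weights summing to one.
At the point \(\vct z\) with residual \(\vct d\), a generator \(\vct a\) is
violated if \(\vct d^T(\vct a-\vct z)>0\). The \emph{linear-optimization rule}
maximizes this quantity.

\smallskip
\noindent\textbf{Embedding in a row-polar hull.}
Given rational \(G,\vct y,\vct o\) and positive integers \(\Lambda_i,H\), define
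the rows and objective of an LP by
\begin{equation}\label{eq:embed}
 \vct a_*:=(\vct o,H),\qquad \vct a_i:=(\vct o+\Lambda_i\vct g_i,H),\qquad
 \vct\gamma:=(\vct y+\vct o,H),\qquad t_0:=2.
\end{equation}

\begin{lemma}[Two prescribed projections]\label{lem:embed}
Suppose that \(\vct y\) and \(2\vct y+\vct o\) lie in the cone of the columns of
\(G\). If all \(\Lambda_i\), and then \(H\), are sufficiently large, \(t_0\) is
admissible and P-LPN performs exactly two projections. Both cold calls start at
\(\vct a_*\), and a call whose corral contains \(\vct a_*\) never deletes it.
Apart from \(\vct a_*\) and a rescaling of weights:
\begin{enumerate}
\item the first call is a run of \eqref{eq:nnls} from the empty set, with target
\(2\vct y+\vct o\);
\item the second call is a run with target \((\vct y,0)\), columns
\((\vct g_i,0)\), and one further column \((-\vct o,-H)\) representing the
origin.
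\end{enumerate}
Each threshold has encoding length polynomial in that of the data preceding it.
\end{lemma}

\begin{proof}
For every row \(\vct a\), the number \(\vct\gamma^T\vct a-H^2\) is independent
of \(H\), whereas \(t_0\norm{\vct\gamma}^2\geq2H^2\). Thus \(t_0\) is admissible
for large \(H\).

Translate \(\vct a_*\) to zero. The points \(2\vct\gamma\) and \(\vct\gamma\)
become \((2\vct y+\vct o,H)\) and \((\vct y,0)\). The other generators become
the independent vectors \((\Lambda_i\vct g_i,0)\) and \((-\vct o,-H)\). For
large parameters, \(\vct a_*\) is nearest to both targets. While it is active,
affine minimization is least squares in these vectors, and the two notions of
violation agree.

For the first target, a corral that contains \(\vct a_*\) but not the origin has
residual \((\vct\rho,H)\) with \(\norm{\vct\rho}\leq\norm{2\vct y+\vct o}\). The
origin is therefore never violated if \(H^2>\norm{\vct o}\norm{2\vct y+\vct o}\).
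For the second target, each affine minimizer has residual norm at most
\(\norm{\vct y}\). The origin's weight then has magnitude at most
\(\norm{\vct y}/H\leq1/4\). In both cases, the weighted sum of the vectors
\(\Lambda_i\vct g_i\) has norm at most \(2\norm{\vct y}+\norm{\vct o}\). By
independence, their weights total at most \(1/4\) in magnitude once all
\(\Lambda_i\) are large. Hence \(\vct a_*\) has weight at least \(1/2\) in every
affine minimizer and is never deleted. Cramer's rule bounds the length of the
threshold for \(\Lambda_i\); the conditions on \(H\) are explicit.

The first projection is \((2\vct y+2\vct o,H)\), so \(\vct d_0=(\vct0,H)\) and
\(t_1=1\). The second target \(\vct\gamma\) belongs to \(\Q\), and the method
stops.
\end{proof}

\section{Nested Polyhedra: Construction and Major-Cycle Bound}\label{sec:nest}

Fix a rational simple polytope with \(K\geq4\) facets, dimension \(D\), and two
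vertices \(u,v\) at graph distance \(\Delta\geq2\). In particular, \(D\geq2\).

\subsection{The Construction}

\noindent\textbf{The base polyhedron.}
Let \(\vct\sigma(x)\in\R^K\) be the slack vector of a point \(x\). Choose a
rational affine function \(\psi\) that is negative at \(v\) and positive at all
other vertices. It vanishes at some rational interior point \(x^\circ\). Scale
the inequalities so that \(\vct\sigma(x^\circ)=\one\).

The slack vectors span a space of dimension \(D+1\), to which \(\psi\) extends
linearly. Write its slice \(\psi=1\) as \(\{\vct x:R\vct x=\vct b\}\), and put
\[
 P:=\{\vct x\geq\vct0:R\vct x=\vct b\},\qquad
 P_J:=\{\vct x\in P:\vct x_J=\vct0\}.
\]
Then \(R\one=\vct0\). The nonempty faces of \(P\) correspond to those of the
polytope other than \(\{v\}\). Thus \(P_J\neq\emptyset\) implies \(|J|\leq D\),
with equality exactly when \(J\) is the facet set of a vertex. Call a vertex of
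\(P\) \emph{regular} if it was not a neighbor of \(v\). All edges at a regular
vertex are bounded. Let \(\vct u\) be the vertex corresponding to \(u\), and let
\(J_0\) be its facet set. A walk from \(\vct u\) to a nonregular vertex has at
least \(\Delta-1\) edges.

For a vertex with facet set \(J\), and for \(j\in J\), the \emph{edge vector} is
the unique \(\vct w\) with \(R\vct w=\vct0\), \(w_j=1\), and
\(\vct w_{J\setminus\{j\}}=\vct0\). Choose a rational \(\vct\omega\) that is
positive on \(J_0\), zero elsewhere, and has \(\vct\omega^T\one=1\). Then
\(\vct\omega^T\vct u=0\). No edge vector vanishes on \(J_0\), so a generic
choice gives \(\vct\omega^T\vct w\neq0\) for every edge vector. Write
\(\widehat{\vct w}:=\vct w-(\vct\omega^T\vct w)\one\).

Fix an integer \(M\geq2\) with the following properties.
\begin{enumerate}
\item[(P1)] Let \(0<\alpha\leq1/M\). If \(\vct x\geq\vct0\),
\(\norm{R\vct x-\vct b}\leq\alpha\), and \(x_j\leq2\alpha\) for \(j\in J\), then
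\(P_J\neq\emptyset\). If \(P_J\) is also bounded, then
\(\norm{\vct x-\vct u-(\vct\omega^T\vct x)\one}\leq M\).
\item[(P2)] Every edge vector satisfies \(1/M\leq|\vct\omega^T\vct w|\leq M\)
and \(\norm{\widehat{\vct w}}\leq M\). Its nonzero entries have magnitude at
least \(1/M\).
\item[(P3)] If \(J\) is the facet set of a vertex, then
\(\norm{\vct x}_\infty\leq M(\norm{R\vct x}+\norm{\vct x_J}_\infty)\) for all
\(\vct x\in\R^K\).
\end{enumerate}
Such an \(M\) exists because there are finitely many sets \(J\). For (P1), an
infeasible linear system stays infeasible under small relaxations, by Farkas'
lemma, and relaxation does not change a recession cone.

\smallskip
\noindent\textbf{The tree.}
Take the complete \(K\)-ary tree of depth \(r\geq1\). Its root is
\(\varnothing\), the children of \(\nu\) are \(\nu1,\ldots,\nu K\), and
\(|\nu|\) is the depth of \(\nu\). Each of the \(N:=K^r\) leaves carries a
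variable \(\lambda_i\geq0\). Set \(\eps_\ell:=(2M)^{-3\cdot4^\ell}\), so that
\begin{equation}\label{eq:scales}
 \eps_{\ell+1}=\eps_\ell^4,\qquad
 \sum_{k\geq\ell}\eps_k\leq2\eps_\ell,\qquad
 \eps_\ell\leq(2M)^{-\ell-3}.
\end{equation}
The \emph{height} of a leaf is \(h_i:=\lambda_i\). For an internal node, define
its slack vector, height, and \emph{deviation} by
\[
 \vct s_\nu:=(h_{\nu1},\ldots,h_{\nu K}),\qquad
 h_\nu:=\vct\omega^T\vct s_\nu,\qquad
 \vct e_\nu:=\vct s_\nu-\eps_{|\nu|}^3\vct u-h_\nu\one.
\]
All heights are nonnegative. For a leaf \(i\) below \(\nu\), summing over the
tree edges \((\xi,\xi j)\) from \(\nu\) to \(i\) gives
\begin{equation}\label{eq:path}
 \lambda_i=h_\nu+\sum_{(\xi,\xi j)}\bigl(\eps_{|\xi|}^3u_j+e_{\xi,j}\bigr).
\end{equation}
Adding a common amount to all leaves below a node adds it to all heights in that
subtree. It changes no deviation in the subtree.

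We use one more variable \(\mu\geq0\), which will represent the origin of the
row-polar hull. For any \(\eta\geq1\), put
\begin{equation}\label{eq:f}
 f(\lam,\mu):=(1-h_\varnothing-\mu)^2+\eta^2\mu^2
 +\sum_{\nu\text{ internal}}\left(
 \frac{\norm{\vct e_\nu}^2}{\eps_{|\nu|}^2}
 +\frac{\norm{R\vct e_\nu}^2}{\eps_{|\nu|+1}^2}\right).
\end{equation}
By \eqref{eq:path}, this sum of squares is strictly convex, so it has the form
\eqref{eq:nnls}.

A node is \emph{reset} if its height and all deviations in its subtree vanish.
Let \(\lam^0\) be the point at which the root is reset, as given by
\eqref{eq:path}, and let \(S\) be its support. We have \(\lambda^0_i=0\) exactly
when the path to \(i\) uses only indices in \(J_0\). These are also the only
leaves on which \(h_\varnothing\) depends. Hence the gradient of \(f\) at
\((\lam^0,0)\) vanishes on \(S\), so \(S\) is a corral, with value \(1\). The
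optimum is \((\lam^0+\one,0)\), with value \(0\).

\subsection{Analysis of a Run}

Fix any run from \(S\). A node is \emph{full} if all leaves below it belong to
the working set. For an internal node, let \(J_\nu\) index its nonfull children.
We say that \(\nu\) \emph{sits at} a vertex of \(P\) if \(J_\nu\) is the facet
set of that vertex. At a corral, a reset internal node sits at \(\vct u\), and
its children in \(J_0\) are reset.

\begin{lemma}[Position of a node]\label{lem:pos}
At every moment, a nonfull node of depth \(\ell\) has height at most
\(2\eps_\ell\). Every internal node \(\nu\) has \(P_{J_\nu}\neq\emptyset\), and
hence \(|J_\nu|\leq D\). If \(P_{J_\nu}\) is bounded, then
\(\norm{\vct e_\nu}\leq M\eps_{|\nu|}^3\).
\end{lemma}

\begin{proof}
Since \(f\leq1\), we have \(\norm{\vct e_\xi}\leq\eps_{|\xi|}\) and
\(\norm{R\vct e_\xi}\leq\eps_{|\xi|+1}\) at every internal node. Applying
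\eqref{eq:path} to a leaf outside the working set proves the first assertion.

Let \(|\nu|=\ell\) and \(\vct x:=\vct s_\nu/\eps_\ell^3\). Then
\(R\vct x-\vct b=R\vct e_\nu/\eps_\ell^3\) has norm at most \(\eps_\ell\). Also
\(x_j\leq2\eps_\ell\) for \(j\in J_\nu\). Now apply (P1).
\end{proof}

Define the \emph{force} on a node by \(\phi_\nu:=-\sum_i\partial_if\), summed
over the leaves below it. At a corral, the force on a full node is zero. The
next lemma shows that the forces on the other children act as reduced costs.

\begin{lemma}[Transmission of force]\label{lem:force}
For an internal node \(\nu\) of depth \(\ell\) and any \(\vct w\) with
\(R\vct w=\vct0\),
\begin{equation}\label{eq:force}
 \sum_{j=1}^Kw_j\phi_{\nu j}
 =(\vct\omega^T\vct w)\phi_\nu
 -2\eps_\ell^{-2}\vct e_\nu^T\widehat{\vct w}.
\end{equation}
Suppose that, at a corral, \(\nu\) is nonfull, its proper ancestors sit at
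vertices, and \(P_{J_\nu}\) is bounded. Then the right side of \eqref{eq:force}
has magnitude at least \(\tfrac12(2M)^{-\ell-1}\) for every edge vector
\(\vct w\).
\end{lemma}

\begin{proof}
For each \(j\), add \(t\widehat w_j\) to all leaves below \(\nu j\). This leaves
\(h_\nu\) and \(R\vct e_\nu\) unchanged, adds \(t\widehat{\vct w}\) to
\(\vct e_\nu\), and changes no other deviation. Differentiating \(f\) at \(t=0\)
gives
\(-\sum_j\widehat w_j\phi_{\nu j}=2\eps_\ell^{-2}\vct e_\nu^T\widehat{\vct w}\).
Since \(\sum_j\phi_{\nu j}=\phi_\nu\), this is \eqref{eq:force}.

We prove the second assertion by induction on \(\ell\). First we show that
\(|\phi_\nu|\geq\tfrac12(2M)^{-\ell}\). At a corral, \(\mu\) is either zero or
\((1-h_\varnothing)/(1+\eta^2)\). For the nonfull root, therefore,
\[
 \phi_\varnothing=2(1-h_\varnothing-\mu)\geq1-h_\varnothing\geq\tfrac12.
\]
If \(\nu=\xi j\), apply \eqref{eq:force} at \(\xi\) with the edge vector for
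\(j\in J_\xi\). The left side equals \(\phi_\nu\), so the induction hypothesis
gives the bound.

By (P2), the first term on the right of \eqref{eq:force} now has magnitude at
least \((2M)^{-\ell-1}\). By Lemma~\ref{lem:pos} and \eqref{eq:scales}, the
second has magnitude at most \(2M^2\eps_\ell\leq\tfrac12(2M)^{-\ell-1}\).
\end{proof}

\begin{lemma}[One major cycle]\label{lem:cycle}
Suppose that, at the start of a major cycle, \(\nu\) sits at a regular vertex
and its proper ancestors sit at vertices. At the end of the cycle, \(\nu\) sits
at the same vertex or at an adjacent one. In the second case, the child that has
joined \(J_\nu\) is reset.
\end{lemma}

\begin{proof}
Let \(\ell:=|\nu|\), let \(J\) be the initial value of \(J_\nu\), and let \(i\)
be the inserted index. Deletions can only enlarge the sets \(J_\xi\), and these
never have more than \(D\) elements. Hence \(J_\nu\) is unchanged unless the
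insertion makes a child \(\nu j_0\) full. Assume that it does. Since \(D\geq2\),
the node \(\nu\) remains nonfull, and its ancestors keep their vertices
throughout the cycle.

The face \(P_{J\setminus\{j_0\}}\) is a bounded edge. If the cycle ended with
\(J_\nu=J\setminus\{j_0\}\), the left side of \eqref{eq:force} would vanish for
the vector of that edge. This contradicts Lemma~\ref{lem:force}. Thus \(\nu\)
ends at one of the two endpoints.

Suppose that it ends at the other endpoint, with facet set
\(J':=(J\setminus\{j_0\})\cup\{j\}\). Consider the moment just before the first
deletion below \(\nu j\). By \eqref{eq:stat}, \(f\) is stationary in all leaves
below \(\nu j\). The deviations in that subtree can be set to zero without
changing \(h_{\nu j}\) or any other term of \(f\), so they are already zero.
Some leaf has weight zero, and \eqref{eq:path} then gives \(h_{\nu j}=0\).
Hence \(\nu j\) is reset at this moment.

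\smallskip
\noindent\emph{The child stays reset.}
From now on \(J_\nu=J'\). Consider a later nonzero step of the cycle, scaled as
in \eqref{eq:rate}, and use dots for rates of change along it. Then
\(\dot\phi_{\nu j_0}=-1\), and \(\dot\phi_\xi=0\) for every full node \(\xi\)
not containing \(i\). Let \(q\geq0\) be defined by
\[
 q^2:=\tfrac12(\dot\lam,\dot\mu)^T\nabla^2f\,(\dot\lam,\dot\mu)
 =\tfrac12\dot\lambda_i.
\]
Reading off the terms of \eqref{eq:f} gives
\[
 |\dot\phi_\varnothing|\leq2q,\qquad
 \norm{\dot{\vct e}_\xi}\leq\eps_{|\xi|}q,\qquad
 \norm{R\dot{\vct s}_\nu}=\norm{R\dot{\vct e}_\nu}\leq\eps_{\ell+1}q.
\]
Each child in \(J'\) has a leaf that does not move. By \eqref{eq:path}, its
height changes at a rate of magnitude at most \(2\eps_{\ell+1}q\). Thus (P3)
gives \(\norm{\dot{\vct s}_\nu}_\infty\leq3M\eps_{\ell+1}q\). Applying
\eqref{eq:path} between \(\nu j_0\) and \(i\) gives
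\(\dot\lambda_i\leq4M\eps_{\ell+1}q\). Therefore \(q\leq2M\eps_\ell^4\).

Put \(\beta:=4M^2\eps_\ell^3\). At any node of depth at most \(\ell\) and for
any edge vector, the last term of \eqref{eq:force} changes at a rate of
magnitude at most \(2Mq/\eps_\ell\leq\beta\). Also
\(|\dot\phi_\varnothing|\leq\beta\). Differentiating \eqref{eq:force} at each
proper ancestor \(\xi\) shows that its child \(\xi'\) on the path to \(\nu\)
satisfies \(|\dot\phi_{\xi'}|\leq M|\dot\phi_\xi|+\beta\). Hence
\(|\dot\phi_\nu|\leq(2M)^\ell\beta\).

Now let \(\vct w\) be the edge vector for \(j\in J'\). It points back to the old
vertex, so \(w_{j_0}\leq-1/M\). Differentiating \eqref{eq:force} at \(\nu\)
yields
\[
 \dot\phi_{\nu j}\leq w_{j_0}+(2M)^{\ell+1}\beta
 \leq-\frac1M+\eps_\ell^2<0.
\]

Let \(E\) be the sum of the deviation terms of \eqref{eq:f} in the subtree of
\(\nu j\), with each \(\vct e_\xi\) replaced by \(\dot{\vct e}_\xi\). Split the
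restriction of \(\dot\lam\) to this subtree into a common shift by
\(\dot h_{\nu j}\) and a remainder. The inner products of these two parts with
\(\nabla^2f\,(\dot\lam,\dot\mu)\) are \(-\dot h_{\nu j}\dot\phi_{\nu j}\) and
\(2E\). Their sum is zero by \eqref{eq:rate}, so
\[
 0\leq2E=\dot h_{\nu j}\,\dot\phi_{\nu j}.
\]
If the step starts with \(\nu j\) reset, nonnegativity of heights gives
\(\dot h_{\nu j}\geq0\). Since \(\dot\phi_{\nu j}<0\), both \(\dot h_{\nu j}\)
and \(E\) vanish. The child is therefore still reset after the step.
\end{proof}

Define \(G\) and \(\vct y\) by listing the squared terms of
\(f(\lam,0)=\norm{G\lam-\vct y}^2\), with the term \((h_\varnothing-1)^2\)
first. Then
\begin{equation}\label{eq:target}
 \vct y=(1,\bar{\vct y}),\qquad G\lam^0=(0,\bar{\vct y}),
\end{equation}
and the columns indexed by \(S\) have first coordinate zero.

\begin{theorem}[Major-cycle bound with short coefficients]\label{thm:nest}
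For the fixed polytope, \(G\) has \(N=K^r\) independent columns and \(O(N)\)
rows. The entries of \(G\) and \(\vct y\) have \(O(4^r)\) bits. In exact
arithmetic, every run of \eqref{eq:f} from \(S\) has at least \((\Delta-1)^r\)
major cycles. The same holds when \(\mu\) is omitted.
\end{theorem}

\begin{proof}
There are fewer than \(N\) internal nodes. Each entry is a product of a bounded
number of factors \(\eps_\ell^{\pm1}\) and at most \(r+1\) rationals from a
fixed finite set. This proves the size bounds.

Number the corrals of the run consecutively. We prove the following claim by
induction from the leaves upward. Suppose that \(\nu\) is reset at corral \(a\)
and full at corral \(b>a\), and that its proper ancestors sit at vertices at
corrals \(a,\ldots,b-1\). Then at least \((\Delta-1)^{r-|\nu|}\) insertions
between \(a\) and \(b\) occur below \(\nu\).

For a leaf this is immediate. An internal node sits at \(\vct u\) at corral
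\(a\). By Lemma~\ref{lem:cycle}, it walks along edges of \(P\) until it first
reaches a nonregular vertex. It cannot be full earlier. This walk has at least
\(\Delta-1\) moves.

Each move ends at a corral \(b'\) at which some child has just left \(J_\nu\)
and is full. Let \(a'\) be the corral at which that child last joined
\(J_\nu\), or let \(a':=a\) if it has belonged to \(J_\nu\) since \(a\). The
child is reset at \(a'\), and its ancestors sit at vertices at corrals
\(a',\ldots,b'-1\). By induction, at least \((\Delta-1)^{r-|\nu|-1}\) insertions
occur below it in this interval. Different moves have different children or
disjoint intervals, so their counts add. This proves the claim.

The root is reset at \(S\) and full at the optimum. Finally, a run without
\(\mu\) is a run of \eqref{eq:f} that never inserts \(\mu\).
\end{proof}

Since \(K\geq4\), the data \((G,\vct y)\) have encoding length \(O(N^3)\). Only
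the hidden constant depends on the polytope, whereas the number of cycles is at
least \(N^{\log(\Delta-1)/\log K}\). The diameter theorem makes this exponent as
large as we wish.

\section{CR-P-LPN: A Lower Bound for Every Rule}\label{sec:repair}

To compare repair with a restart, we record a standard nearest-facet argument.

\begin{lemma}[Short cold runs]\label{lem:chain}
Every corral \(C\) of \eqref{eq:nnls} can be reached from the empty set in
\(|C|\) major cycles without a deletion.
\end{lemma}

\begin{proof}
Let \(C\neq\emptyset\). The point \(\vct z:=G\lam^C\) lies in the relative
interior of the simplicial cone of its columns. Take the largest ball about
\(\vct z\), within the span of these columns, that is contained in the cone. It
touches the facet of some \(C\setminus\{i\}\) at a point \(\vct z'\). This point
lies on no other facet, because a ball has only one tangent hyperplane at each
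boundary point. It is the projection of \(\vct y\) onto the span of
\(C\setminus\{i\}\), so that set is a corral. Moreover,
\(\lambda^C_i\vct g_i^T(\vct y-\vct z')=\norm{\vct z-\vct z'}^2>0\).
Thus \(i\) is violated there, and inserting it gives \(C\). Induction completes
the proof.
\end{proof}

\begin{theorem}[Cost of corral repair]\label{thm:repair}
Assume exact arithmetic and \(B\geq2\), and let the warm call run to completion.
For every \(p\geq1\), there are rational LPs with arbitrarily large input length
\(\LL\) and with \(t_0=2\) on which CR-P-LPN performs two projections and the
following hold.
\begin{enumerate}
\item Under every insertion rule, the second projection takes at least
\(\LL^p\) major cycles.
\item Repair deletes no generator, and the first terminal corral is contained in
the second.
\item A cold call with the linear-optimization rule computes the second
projection in \(m-1\) major cycles without a deletion.
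\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:embed} to the data of Theorem~\ref{thm:nest}, with
\(\vct o:=(-2,\vct0)\). The LP has \(m=N+1\) rows. By \eqref{eq:target},
\(2\vct y+\vct o=2G\lam^0\). The generators are affinely independent, so the
first call ends with \(\vct a_*\) and the rows indexed by \(S\), whichever rule
it uses. Since \(S\) is also a corral for \(\vct y\), repair retains all of
them.

In the second call, the origin contributes the column \((2,\vct0,-H)\). Let
\(\mu\) be twice its weight. The objective is then exactly \eqref{eq:f} with
\(\eta=H/2\). By Theorem~\ref{thm:nest}, the call takes at least
\((\Delta-1)^r\) major cycles. Its terminal corral consists of all \(m\) rows.

We next choose the lengths \(\Lambda_i\). By Lemma~\ref{lem:chain}, the columns
can be numbered so that each initial segment is a corral for \(\vct y\), at
which the next column is violated. The inner products of the columns and of
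\(\vct o\) with these \(N\) residuals are rationals of polynomial length. Put
\(\Lambda_i:=\Lambda^{N+1-i}\). For a sufficiently large integer \(\Lambda\) of
polynomial length, the next row has the strictly largest violation at every one
of these corrals. This includes the comparison with the origin, whose violation
there does not depend on \(H\). The third assertion follows.

All choices have polynomial length. Hence there is an absolute constant \(c\)
such that, for each fixed polytope, \(\LL\leq N^c\) for all large \(r\). By the
diameter theorem, choose the polytope with \(\Delta-1\geq K^{cp}\). Then
\((\Delta-1)^r\geq N^{cp}\geq\LL^p\).
\end{proof}

Candidate-first verification only selects among violated generators. It is
therefore covered by the theorem, for every choice of candidate set.

\section{P-LPN: A Lower Bound for Cold Starts}\label{sec:cold}

Lemma~\ref{lem:chain} shows that a cold lower bound for these problems must
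restrict what the rule knows. We restrict its access to the generators and
nothing else.

A rule has \emph{horizon} \(\kappa\) if its choices, including those among tied
deletions, depend only on:
\begin{enumerate}
\item the dimensions, the target, the history of the call, and random bits;
\item the indices and coordinates of all generators that are violated or tight
at some corral reachable, in at most \(\kappa\) major cycles, from a corral
already visited.
\end{enumerate}
There is no limit on its computation or memory.

Horizon zero already includes the linear-optimization, minimum-norm,
least-index, steepest-edge, greatest-improvement, least-inserted, round-robin,
and random rules. It also includes every designed or learned score that compares
violated generators with the current and earlier corrals.

\begin{theorem}[Cost of a cold start]\label{thm:cold}
Assume exact arithmetic and a start at the nearest generator. Fix \(p\geq1\),
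\(0\leq\theta<1\), and \(\delta>0\). There are finite families of rational LPs
with \(t_0=2\), arbitrarily many rows \(m\), and input length at most \(\LL\),
with the following properties.
\begin{enumerate}
\item For every rule of horizon at most \(m^\theta\), some member makes the first
projection take at least \(\LL^p\) major cycles with probability at least
\(1-\delta\).
\item On every member, that projection has a run of \(m-1\) major cycles, and
P-LPN performs only two projections.
\end{enumerate}
The first projection is common to P-LPN and CR-P-LPN, so the bound applies to
both methods, for every reuse limit.
\end{theorem}

\begin{proof}
We hide the corral \(S\) among many identical copies. All copies but one must be
completed before any other column is violated. Completing the remaining copy as
well leads to the starting point of Theorem~\ref{thm:nest}.

Write the columns of \(G\) as \(\vct g_i=(\tau_i,\bar{\vct g}_i)\), in
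accordance with \eqref{eq:target}. Use one leading coordinate followed by \(T\)
orthogonal \emph{slots}, each a copy of the space of \(\bar{\vct y}\). The
target is \((1,\bar{\vct y},\ldots,\bar{\vct y})\). For each
\(t^*\in\{1,\ldots,T\}\), define an instance with two kinds of columns.
\begin{enumerate}
\item For each slot \(t\) and each \(i\in S\), a \emph{slot column} equals
\(\bar{\vct g}_i\) in slot \(t\) and is zero elsewhere.
\item For each \(j\notin S\), a \emph{linking column} has leading coordinate
\(\tau_j\), equals \(\bar{\vct g}_j\) in slot \(t^*\), and equals
\(-\Gamma\bar{\vct y}\) in every other slot.
\end{enumerate}
These columns are independent. Give them the same indices in all \(T\)
instances. A slot is \emph{complete} at a corral if all its slot columns belong
to that corral.

\smallskip
\noindent\emph{Linking columns stay hidden.}
The vector \(\bar{\vct y}\) is a strictly positive combination of the
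independent vectors \(\bar{\vct g}_i\), \(i\in S\). Let \(\zeta>0\) be its least
squared distance from the span of a proper subset of them. Choose an integer
\(\Gamma>\norm{\vct y}\max_j\norm{\vct g_j}/\zeta\) of polynomial length.

At a corral without linking columns, the problem separates by slots. The
residual \(\vct\rho_t\) in slot \(t\) satisfies
\(\bar{\vct y}^T\vct\rho_t=\norm{\vct\rho_t}^2\leq\norm{\bar{\vct y}}^2\). It is
zero for a complete slot, and has squared norm at least \(\zeta\) otherwise. If
some slot other than \(t^*\) is incomplete, the inner product of linking column
\(j\) with the residual is
\begin{equation}\label{eq:hidden}
 \tau_j+\bar{\vct g}_j^T\vct\rho_{t^*}
 -\Gamma\sum_{t\neq t^*}\norm{\vct\rho_t}^2
 \leq\norm{\vct g_j}\norm{\vct y}-\Gamma\zeta<0.
\end{equation}
Until a linking column enters, each major cycle changes only one slot, and a
complete slot remains complete.

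\smallskip
\noindent\emph{The rule completes slot \(t^*\).}
Let the horizon be \(\kappa\leq T-2\). Suppose that at least \(\kappa+2\) slots
are incomplete. By \eqref{eq:hidden} and induction on the number of cycles,
every corral reachable in at most \(\kappa\) cycles has two incomplete slots and
no violated or tight linking column. The information available to the rule is
therefore independent of \(t^*\).

Fix the random bits. Let \(U\) be the set of incomplete slots at the first
corral where there are exactly \(\kappa+1\) of them. It does not depend on
\(t^*\). If \(t^*\notin U\), slot \(t^*\) is already complete, and
\eqref{eq:hidden} prevents any linking column from entering until all slots are
complete. For uniformly random \(t^*\), this has probability
\(1-(\kappa+1)/T\). Averaging gives a fixed \(t^*\) for which the probability
over the random bits is at least as large.

\smallskip
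\noindent\emph{The remaining run is long.}
Suppose that all slots are complete and no linking column has entered. Let
\(\lam\) collect the weights of the linking columns and of the columns of slot
\(t^*\). At this corral, \(\lam=\lam^0\). In every other slot, the weights
\[
 \Bigl(1+\Gamma\sum_{j\notin S}\lambda_j\Bigr)\lam^0_S
\]
give residual zero. This affine relation holds at the current point and at each
subsequent least-squares minimizer, so it holds along each step. Since
\(\lam\geq\vct0\), these weights stay positive; they never limit a step and are
never deleted. The remaining residual is \(\vct y-G\lam\). The rest of the run
is thus a run for \((G,\vct y)\) from \(S\), and it has at least
\((\Delta-1)^r\) major cycles.

\smallskip
\noindent\emph{Embedding and size.}
The optimum has residual zero and all weights positive. Apply
Lemma~\ref{lem:embed} with \(\vct o\) equal to the negative of the target, using
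the same \(\Lambda_i\) and \(H\) for all \(T\) instances. The first projection
is then the run just analyzed, and \(\vct a_*\) and the origin reveal nothing
about \(t^*\). Lemmas~\ref{lem:embed} and~\ref{lem:chain} give the second
assertion.

Choose an integer \(a\) with \(\theta(a+1)<a\), and put \(T:=N^a\). Since
\(m\leq TN+1\), the ratio \((m^\theta+1)/T\) tends to zero as \(r\) grows. There
is an absolute constant \(c\) such that, for each fixed polytope and all large
\(r\), the input length is at most \(\LL:=N^{c(a+1)}\). By the diameter theorem,
choose the polytope with \(\Delta-1\geq K^{c(a+1)p}\). Then
\((\Delta-1)^r\geq\LL^p\).
\end{proof}

A rule of horizon \(m\) sees the short run and can follow it. On these
instances, the restriction \(\theta<1\) is therefore necessary. Omitting the
embedding gives the same lower bound for the Lawson--Hanson method started at
zero, with any insertion rule of the stated horizon.

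\section{Discussion and Solver Management}\label{sec:disc}

The experiments of \citet{LMS} associate successful repair with the persistence
of useful generators. Theorem~\ref{thm:repair} shows that even complete
persistence gives no worst-case guarantee. A solver can protect itself by
alternating the major cycles of a warm call and a cold call, which costs at most
twice as many cycles as the faster call. Theorem~\ref{thm:cold} shows that this
safeguard still gives no polynomial bound when look-ahead is limited, because
the first projection has no corral to reuse.

\subsection*{Limitations}

The superpolynomial conclusions depend on the cited diameter theorem, which we
do not reprove. They exceed every fixed power of \(\LL\), but we claim neither an
exponential bound nor an explicit growth rate.

The results concern Euclidean projections on the given data, the stated initial
target, and one insertion per major cycle. They do not cover rescaling,
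simultaneous insertions, or the zonotope version of LP-Newton. The cold bound
also excludes other starting generators and rules that use the entries or
scores of generators beyond their horizon. The instances are badly scaled and
say nothing about typical running times.

\section{Conclusion}\label{sec:concl}

A polynomial number of projections does not make row-polar LP-Newton a
polynomial algorithm, and two projections already suffice to show this. With
completed warm calls, no insertion rule gives a polynomial bound in the input
length. From the nearest generator, no rule with look-ahead \(m^\theta\), for
fixed \(\theta<1\), gives one either. Both statements follow by nesting a single
polytope of large diameter. It remains to decide whether they persist when many
generators may enter together, and whether a cold rule can escape by using the
scores of generators that are not violated.

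\end{document}
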